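# Certifying Causally-Related Hidden Variables without Conditions on the True Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

Covariance-based methods that recover hidden variables usually assume that the true graph lies in a restricted class, and the data cannot confirm this. We ask whether the hidden variables of a fitted model still exist when the true graph is an arbitrary DAG. For an atomic cover with $k$ latent variables and $k+1$ pure children, the unit recovered by RLCD (Dong et al., 2024), they need not. With $k+2$ children on separate branches they do. Every rank-faithful linear model with the same observed covariance then contains vertices that span the same space as the cover and d-separate the same variables. For generic true parameters, $k+O(\sqrt k)$ indicators in total suffice, which is within one of the optimum. Applying these results repeatedly, we embed a whole fitted model, with its latent hierarchy and d-separations, in the true one. All structural conditions concern the fitted model and can be checked. We also show that the rank test for nonadjacency proposed with RLCD is invalid, and we give a valid replacement.

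## 1 Introduction and Related Work

Methods for causal discovery with hidden variables offer two kinds of guarantee. FCI (Spirtes et al., 2000) is valid for every faithful DAG, but it does not locate latent variables. Methods that locate them from covariances generally restrict the true graph. Examples are the hierarchies of Huang et al. (2022), the atomic covers of RLCD (Dong et al., 2024), and the generalized factor models of Dong et al. (2026). The last of these works points out that, without such a restriction, the algebraic equivalence class is infinite. Dai et al. (2026) drop structural restrictions, but they need non-Gaussian noise to recover the mixing matrix.

The closest precedent for our work is Silva et al. (2006). They show that if four correlated variables satisfy all three tetrad constraints, then one vertex d-separates them. They use this to extract a valid submodel from a larger unknown graph, an idea that we follow. Their result concerns a single factor, in models where observed variables do not cause latent ones. Trek separation (Sullivant et al., 2010) extends the tetrad representation theorem to higher rank, but it produces t-separators, which need not d-separate anything.

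This paper asks what a reported atomic cover says about a true graph on which no condition is imposed. Three questions arise. (i) Can a cover fit the covariance exactly and still be absent from the true graph? (ii) Which checkable property forces it to be present? (iii) Do covers certified one at a time fit together? Our contributions answer them in turn.

- We show that a cover with $k+1$ pure children can be spurious for almost all of its parameter values (Theorem 1). For $k\ge2$, ranks alone cannot even show that the children of a cover are nonadjacent, however many there are (Theorem 2).
- We prove that the factors of a *rigid* factorization of the covariance are, up to a change of basis, vertices of the true DAG (Theorem 3). This gives sharp counts under rank faithfulness. For generic parameters it gives a count within one of the Ledermann bound.
- We prove that a fitted model built from such factorizations is a marginal of the true model (Theorem 4). We also give a graphical condition on the fitted graph under which this holds (Theorem 5).

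## 2 Problem Setting

**Definition 1 (Linear Model).** A linear model on a DAG $\mathcal G$ consists of equations
$$v=\sum_{w\in \mathrm{Pa}(v)}a_{vw}\,w+\varepsilon_v ,$$
one for each vertex $v$. The noises are independent and centered, with variances $\omega_v>0$. The parameter is $\theta=(a,\omega)$. A subset $\mathbf X$ of the vertices is observed, and the others are latent.

We identify vertices with their random variables, which are linearly independent. Covariance serves as the inner product, and $\langle K\rangle$ is the span of a vertex set $K$. The matrix of total effects is $U=(\mathrm{Id}-a)^{-1}$, and the covariance matrix is $\Sigma=U\,\mathrm{diag}(\omega)\,U^\top$.

**Assumption 1 (Nondegeneracy).** Each positive result assumes one of the following about the true model.

- **(F) Rank faithfulness.** Every submatrix of $\Sigma$, including those with latent rows or columns, has the largest rank that it attains on $\mathcal G$.
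- **(G) Genericity.** The coordinates of $\theta$ are algebraically independent over $\mathbb Q$.

Assumption (G) implies (F), and both hold for Lebesgue-almost every $\theta$. Neither restricts $\mathcal G$.

A *fitted model* is any linear model, on a DAG $\mathcal H$, with the same observed variables and the same $\Sigma_{\mathbf X,\mathbf X}$ as the true model. It need not be faithful. Our goal is to read properties of $\mathcal G$ from a fitted model.

Section 3 shows what can go wrong. Section 4 certifies a single cover, and Section 5 certifies a whole model. Proofs are in the Appendix.

## 3 Why Is Rank Information Not Enough?

### 3.1 Preliminaries about Paths and Rank

We say that $P$ *separates* $A$ from $B$ if $A\cap B\subseteq P$ and $P$ d-separates $A\setminus P$ from $B\setminus P$. We use three known results.

**Fact 1 (Separation and Rank; Lauritzen, 1996; Sullivant et al., 2010).** If $P$ separates $A$ from $B$, then $\Sigma_{A,B}=\Sigma_{A,P}\Sigma_{P,P}^{-1}\Sigma_{P,B}$. Equivalently, $\operatorname{rank}\Sigma_{A\cup P,B\cup P}=|P|$. The converse holds under (F). Separation in the moral graph implies d-separation.

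**Fact 2 (Paths and Rank).** Under (G), $\operatorname{rank}U_{A,Z}$ is the least size of a vertex set that meets every directed path from $Z$ to $A$, one-vertex paths included. This combines the Lindström–Gessel–Viennot lemma with Menger's theorem (Sullivant et al., 2010, Section 3.1).

**Fact 3 (Treks and Rank; Sullivant et al., 2010, Theorem 2.8).** Under (G), if $r$ vertex-disjoint treks join $A$ to $B$, then $\operatorname{rank}\Sigma_{A,B}\ge r$. A trek is a pair of directed paths with a common source.

### 3.2 Spurious Covers and Undetected Edges

An atomic cover with $k$ latent members is required to have $k+1$ pure children and $k+1$ further neighbours (Dong et al., 2024, Definition 5). Outside the assumed class of graphs, this is not enough.

**Theorem 1 (An Atomic Cover Can Be Spurious).** Let $n\ge k+1$. Let $\mathcal H$ have observed vertices $b_1,\dots,b_n,x_1,\dots,x_{k+1}$, latent vertices $L_1,\dots,L_k$, and all edges $b_j\to L_i$ and $L_i\to x_l$. For almost all parameters of $\mathcal H$, the observed covariance is also generated by a model satisfying (G) in which the $x_l$ are pairwise adjacent and there is just one latent variable, which is independent of the $b_j$.

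**Example 1 (Two Instruments).** For $k=1$ and $n=2$, the second model has the edges
$$b_1\to x_1\leftarrow b_2,\qquad x_1\to x_2,\qquad x_1\leftarrow L\to x_2 .$$
Dong et al. (2024, Theorem 4) state that $X_1$ and $X_2$ are nonadjacent if some sets $A,B$ of other observed variables satisfy
$$\operatorname{rank}\Sigma_{A\cup \{X_1\},\,B\cup \{X_2\}}=\operatorname{rank}\Sigma_{A,B}=\operatorname{rank}\Sigma_{A\cup\{X_1,X_2\},\,B\cup\{X_1,X_2\}}-2 .$$
Take $X_1=b_1$, $X_2=x_1$, $A=\{b_2\}$ and $B=\{x_2\}$. The first two ranks are generically $1$, because $\mathrm{Cov}(b_j,x_2)=a_{x_2x_1}\mathrm{Cov}(b_j,x_1)$. With all parameters equal to $1$,
$$\det\Sigma_{(b_2,b_1,x_1),(x_2,b_1,x_1)}=\det\begin{pmatrix}1&0&1\\1&1&1\\5&1&4\end{pmatrix}=-1,$$
so the third rank is generically $3$. The test therefore deletes the true edge $b_1\to x_1$, whether or not $L$ is observed. This example concerns only that test, and not the main identifiability theorem for RLCD.

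Using more ranks does not repair the test.

**Theorem 2 (Ranks Cannot Exclude an Edge).** Consider the graph with $k$ latent sources and $n\ge3$ common observed children. Its generic observed ranks are
$$\operatorname{rank}\Sigma_{A,B}=\min\{|A|,\ |B|,\ |A\cap B|+k\}.$$
For every $k\ge2$, there is a DAG with exactly these generic observed ranks in which two observed variables are adjacent.

**Remark 1.** The construction adapts the spider graph of Sullivant et al. (2010). Its covariance is a diagonal matrix plus an *indefinite* matrix of rank $k$. This suggests asking that a cover fit the covariance itself, and not only its ranks.

## 4 Certifying Latent Structure through Rigid Loadings

### 4.1 Loadings and Rigidity

Fix vertex sets $A_0,\dots,A_m$, called *blocks*, which may overlap. Let $\mathbf A$ list them one after another, with repetitions. For symmetric matrices indexed by $\mathbf A$, write $M\equiv M'$ if they agree outside the diagonal blocks. A vector indexed by $\mathbf A$ is *local* if it vanishes outside one block.

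**Definition 2 (Loading).** A matrix $\Lambda\in\mathbb R^{\mathbf A\times k}$, with $k\geq1$, is a *loading* if $\Sigma_{\mathbf A,\mathbf A}\equiv\Lambda\Lambda^\top$. Its rows in block $s$ form the matrix $\Lambda_s$.

By Fact 1, a set $P$ that separates every two blocks gives the loading $\Sigma_{\mathbf A,P}\Sigma_{P,P}^{-1/2}$. We want the converse.

**Definition 3 (Rigid Matrix and Star).** A matrix $\Lambda\in\mathbb R^{\mathbf A\times k}$ is *rigid* if the following hold.

- **(R1)** It has rank $k$ after any two blocks are deleted.
- **(R2)** If $\Lambda M^\top+M\Lambda^\top\equiv0$, then $M=\Lambda Q$ with $Q$ skew-symmetric.
- **(R3)** If $\Lambda M^\top+M\Lambda^\top\equiv uu^\top$, then $u=\Lambda f+\ell$ with $f\in\mathbb R^k$ and $\ell$ local.

It is a *star* if $m\ge3$, $\Lambda_0$ has rank $k$, and $\Lambda$ has rank $k$ after block $0$ and any two other blocks are deleted.

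Condition (R2) is a block form of the usual condition for local identifiability in factor analysis (Shapiro, 1985). Row-deletion conditions go back to Anderson and Rubin (1956). Condition (R3) limits how a single noise term can act on the blocks.

**Lemma 1 (Two Sources of Rigidity).** (i) Every star is rigid. (ii) If the blocks are $n>k$ singletons and $n\le\binom{n-k}{2}$, then almost every $\Lambda$ is rigid.

### 4.2 Rigid Factors Are Vertices

**Theorem 3 (Existence of a Separating Set).** Let $\mathcal G$ be any DAG, and let $\Lambda$ be a loading with $k$ columns. Suppose that either

- **(a)** (G) holds and $\Lambda$ is rigid, or
- **(b)** (F) holds and $\Lambda$ is a star.

Then $\mathcal G$ has a set $P$ of $k$ vertices with the following properties.

1. $P$ separates every two blocks.
2. $\langle P\rangle$ has an orthonormal basis $\xi$ with $\mathrm{Cov}(\mathbf A,\xi)=\Lambda$.
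3. For all but at most $k$ blocks, the coefficients of the regression of $A_s$ on $P$ are the causal effects of a joint intervention on $P$.

**Remark 2.** The proof varies one noise variance at a time. Rigidity assigns each vertex to a block and gives it a direction in $\mathbb R^k$. Vertices assigned to different blocks turn out to have orthogonal directions. Menger's theorem then converts the dimensions of these orthogonal subspaces into vertex cuts of total size $k$.

**Remark 3.** For loadings in general position, a star needs $k+2$ singleton blocks and one block of $k$ variables, which may be related to each other in any way. Neither count can be lowered. Theorem 1 rules out $k+1$ singleton blocks, however large the remaining block is. With only $2k+1$ variables in total, the ranks in Theorem 2 are all full, so the covariance is rank faithful to a complete DAG without latent variables.

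**Corollary 1 (Condition for Nonadjacency).** In the setting of Theorem 3, let $x\in A_s$ and $y\in A_t$ with $s\ne t$, and let $\lambda_x,\lambda_y$ be their rows in $\Lambda$. If $\|\lambda_x\|^2<\mathrm{Var}(x)$ and $\|\lambda_y\|^2<\mathrm{Var}(y)$, then $x$ and $y$ are nonadjacent.

Indeed, $\|\lambda_x\|^2$ is the variance of the projection of $x$ on $\langle P\rangle$. Hence $x,y\notin P$, and $P$ d-separates them. The PC test with a nonempty conditioning set $C$ is the special case with blocks $C$, $C$, $C\cup\{x\}$ and $C\cup\{y\}$.

Let $n_0$ be the least $n>k$ with $\binom{n-k}2>k$. This is the point at which the $k$-factor model first imposes an equality constraint (Ledermann, 1937; Drton et al., 2007).

**Corollary 2 (Number of Indicators).** Suppose that (G) holds and that $n$ variables have covariance $\Lambda\Lambda^\top+D$, with $D$ diagonal and positive. Take these variables as singleton blocks.

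1. If $n>n_0$, the conclusion of Theorem 3 holds for every $\Lambda$ outside a null set that does not depend on $\mathcal G$.
2. If $k+2\le n<n_0$, then for almost every $(\Lambda,D)$ it fails in some model satisfying (G).

For example, $28$ indicators certify $20$ latent variables, although the first rank constraint appears only at $42$.

## 5 Identifiability Theory for an Arbitrary True Graph

We now certify covers in sequence, treating each certified cover as if it were observed. Given vertex sets $V_1,\dots,V_r$ of $\mathcal H$, put $K_i=\mathbf X\cup V_1\cup\dots\cup V_i$. Let $\mathcal K_i$ be the family generated by the observed singletons and $V_1,\dots,V_i$ under unions and intersections.

**Definition 4 (Certificate).** The sequence $V_1,\dots,V_r$ is a *rigid certificate* for a fitted model if $K_r$ contains every vertex of $\mathcal H$ and the following holds for each $i$. The set $K_{i-1}$ is a union of blocks from $\mathcal K_{i-1}$, every two of these blocks are separated by $V_i$ in $\mathcal H$, and $\Sigma^{\mathcal H}_{\mathbf A,V_i}$ is rigid. It is a *star certificate* if all these matrices are stars.

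The sets $V_i$ may overlap and may contain observed variables. The definition refers only to the fitted model.

**Theorem 4 (A Certified Model Is a Marginal of the True Model).** Let $\mathcal G$ be any DAG. Suppose that (G) holds and the fitted model has a rigid certificate, or that (F) holds and it has a star certificate. Then there are an injection $\varphi$ from the vertices of $\mathcal H$ to those of $\mathcal G$ and a covariance-preserving linear map $\iota$, both fixing every observed variable, such that
$$\iota\langle K\rangle=\langle\varphi(K)\rangle\qquad\text{for all }K\in\mathcal K_r .$$
Moreover, let $A,B,C\in\mathcal K_r$. If $C$ separates $A$ from $B$ in $\mathcal H$, then $\varphi(C)$ separates $\varphi(A)$ from $\varphi(B)$ in $\mathcal G$. The converse holds if the fitted model is rank faithful.

**Remark 4.** In particular, $\mathcal G$ has at least as many latent variables as $\mathcal H$. If every singleton belongs to $\mathcal K_r$, then each fitted variable corresponds to a true variable up to scale. If in addition the fitted model is rank faithful, then every rank-faithful model with the fewest latent variables is Markov equivalent to $\mathcal H$, after relabeling.

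Certificates can be found by inspecting the graph. A *branch* of $V$ is a connected component of $\mathcal H-V$ from which no edge points into $V$. A leaf whose parent set is $V$ is the simplest example.

**Condition 1 (Graphical Condition on the Fitted Graph).** The latent vertices of $\mathcal H$ are partitioned into $\mathbf L_1,\dots,\mathbf L_r$, with $k_i=|\mathbf L_i|$. For each $i$ there is a set $C_i\subseteq\mathbf X$ such that $V_i=\mathbf L_i\cup C_i$ satisfies:

1. $V_i$ has $k_i+2$ branches, each containing a vertex of $K_{i-1}$ that is a child of every member of $V_i$;
2. there are $k_i$ vertex-disjoint treks that avoid $C_i$ and join $\mathbf L_i$ to vertices of $K_{i-1}$ outside these branches.

**Theorem 5 (Identifiability against All DAGs).** If $\mathcal H$ satisfies Condition 1, then $V_1,\dots,V_r$ is a star certificate for almost all parameters of $\mathcal H$. For those parameters, the conclusion of Theorem 4 holds for *every* rank-faithful model with the same observed covariance.

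**Remark 5.** Compared with an atomic cover, Condition 1 asks for one more child, and it asks that these children lie on separate branches. It places no other restriction on triangles or colliders. Latent variables may be effects of observed ones and may form hierarchies.

## 6 Discussion and Conclusion

Assumptions about the unknown graph can be replaced by checks on a fitted model. One runs RLCD or any other search, verifies that the result reproduces the covariance, and looks for a certificate. The true graph may have further hidden variables, but it must contain the certified ones.

Our results concern population covariances of linear acyclic models, and we give no finite-sample guarantee. We also exclude selection bias, which can itself produce tetrad constraints (Dai et al., 2025). Corollary 2 leaves the single value $n=n_0$ open when $k\ge2$.

# Appendix

Sections A.1–A.4 prove the results of Section 4. Sections A.5–A.6 prove those of Section 5. Sections A.7–A.8 give the constructions for Section 3.

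## A Proofs

Condition (R1) is used in the following form:
$$\text{if }\Lambda x\text{ is a sum of two local vectors, then }x=0. \tag{1}$$
For $1\le t\le m$, put $I_t=\{1,\dots,m\}\setminus\{t\}$ and $J_t=\{0,t\}$. Subscripts $I_t$ and $J_t$ select blocks, and the subscript $+$ selects blocks $1,\dots,m$. For a star, both $\Lambda_{I_t}$ and $\Lambda_{J_t}$ have rank $k$. We write $\operatorname{col}$ for column space.

### A.1 Proof of Lemma 1

**Lemma 2 (Properties of Stars).** Let $\Lambda$ be a star.

1. Suppose that for every $t$, either $u_{I_t}\in\operatorname{col}\Lambda_{I_t}$ or $u_{J_t}\in\operatorname{col}\Lambda_{J_t}$. Then $u=\Lambda f+\ell$ with $\ell$ local.
2. If $\tilde\Lambda$ has $k$ columns and $\tilde\Lambda\tilde\Lambda^\top\equiv\Lambda\Lambda^\top$, then $\tilde\Lambda=\Lambda O$ with $O$ orthogonal.

*Proof.* 1. Suppose the first alternative holds for two values $t,t'$. The two coefficient vectors are equal, because the blocks outside $\{0,t,t'\}$ have rank $k$. So $u=\Lambda f$ outside block $0$. Otherwise the second alternative holds for all but at most one $t$, and block $0$ fixes the coefficient vector. Again $u=\Lambda f$ outside one block.

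2. The matrix $\Lambda_+\Lambda_0^\top=\tilde\Lambda_+\tilde\Lambda_0^\top$ has rank $k$. Hence $\tilde\Lambda_+=\Lambda_+O$ and $\tilde\Lambda_0=\Lambda_0O^{-\top}$ for an invertible $O$. Then $\Lambda_{I_t}(OO^\top-\mathrm{Id})\Lambda_t^\top=0$ for every $t$. Since $\Lambda_{I_t}$ and $\Lambda_+$ have rank $k$, we get $OO^\top=\mathrm{Id}$. ∎

*Proof of Lemma 1(i).* Condition (R1) is immediate.

For (R2), the equation $\Lambda_+M_0^\top+M_+\Lambda_0^\top=0$ gives $M_+=\Lambda_+Q$ and $M_0=-\Lambda_0Q^\top$ for some $Q$. Then $\Lambda_{I_t}(Q+Q^\top)\Lambda_t^\top=0$ for every $t$. So $Q$ is skew-symmetric and $M=\Lambda Q$.

For (R3), we have $u_{I_t}u_{J_t}^\top=\Lambda_{I_t}M_{J_t}^\top+M_{I_t}\Lambda_{J_t}^\top$. Project on the left onto $(\operatorname{col}\Lambda_{I_t})^\perp$ and on the right onto $(\operatorname{col}\Lambda_{J_t})^\perp$. The right-hand side becomes zero, so one of the two projected vectors is zero. Now apply Lemma 2(1). ∎

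*Proof of Lemma 1(ii).* We use the generalized trisecant lemma (Chiantini and Ciliberto, 2002, Proposition 2.6). It states that if an irreducible nondegenerate complex projective variety has codimension at least $n$, then the span of $n$ general points of it meets it only in those points.

Put $r=n-k$. The hypothesis forces $r\ge4$, so (R1) holds for almost every $\Lambda$. Let $W$ be an $r\times n$ matrix with kernel $\operatorname{col}\Lambda$ and columns $w_i$. For almost every $\Lambda$, we can choose $W$ so that the $w_iw_i^\top$ are general points of the variety of symmetric rank-one matrices. This variety has codimension $\binom r2\ge n$.

Suppose $\Lambda M^\top+M\Lambda^\top=uu^\top-D$ with $D$ diagonal. Then
$$(Wu)(Wu)^\top=\sum_iD_{ii}\,w_iw_i^\top .$$
The trisecant lemma gives $Wu=cw_i$ for some $i$ and $c$. So $u-ce_i\in\operatorname{col}\Lambda$, which is (R3).

If $u=0$, linear independence of the $w_iw_i^\top$ gives $D=0$. Then $WM\Lambda^\top=0$, so $M=\Lambda Q$, and $Q+Q^\top=0$. This is (R2). ∎

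### A.2 Proof of Theorem 3(a)

Deleting the vertices that are not ancestors of any block changes neither the covariances nor the d-separations among the others. So assume that there are none. Put $u_z=U_{\mathbf A,z}$. By (G), $u_z\ne0$ for every vertex $z$.

**Step 1: the loading varies smoothly.** We use two standard consequences of the Tarski–Seidenberg theorem and cell decomposition (Bochnak et al., 1998). Because $\theta$ has algebraically independent coordinates, every semialgebraic set defined over $\mathbb Q$ that contains $\theta$ is a neighbourhood of $\theta$. Likewise, every semialgebraic function defined over $\mathbb Q$ whose domain contains $\theta$ is $C^1$ near $\theta$.

Choose $k$ independent rows of $\Lambda$. After an orthogonal change of the columns, we may assume that they form a lower triangular matrix with positive diagonal. Call matrices with this property *normalized*.

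Consider the map that sends a normalized $\Lambda'$ to the off-diagonal blocks of $\Lambda'\Lambda'^\top$. Its differential is injective at every rigid point. Indeed, by (R2) a kernel element is $\Lambda'Q$, where $Q$ is both skew-symmetric and lower triangular.

So for each parameter $\theta'$, the normalized rigid loadings form a discrete semialgebraic set, which is finite. If $\Lambda$ is the $j$-th of them at $\theta$ in lexicographic order, let $\Lambda(\theta')$ be the $j$-th at $\theta'$. This function is semialgebraic over $\mathbb Q$, so it is defined and $C^1$ near $\theta$.

**Step 2: each vertex has a direction.** Write $\partial_z=\partial/\partial\omega_z$. Differentiating $\Lambda\Lambda^\top\equiv\sum_z\omega_zu_zu_z^\top$ gives
$$\Lambda(\partial_z\Lambda)^\top+(\partial_z\Lambda)\Lambda^\top\equiv u_zu_z^\top. \tag{2}$$
By (R3), near $\theta$ we have
$$u_z=\Lambda f_z+\ell_z,\qquad \ell_z\text{ local}. \tag{3}$$
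This decomposition is unique by (1). So $f_z$ and $\ell_z$ are semialgebraic over $\mathbb Q$, and hence $C^1$ near $\theta$. For the same reason, an entry of $\ell_z$ that vanishes at $\theta$ vanishes near $\theta$.

**Step 3: orthogonality.** The matrix $M=\ell_yf_y^\top+\frac12\Lambda f_yf_y^\top$ satisfies $\Lambda M^\top+M\Lambda^\top\equiv u_yu_y^\top$. Comparing with (2) and using (R2), we get
$$\partial_y\Lambda=\ell_yf_y^\top+\Lambda R_y$$
for some matrix $R_y$. The vector $u_z$ does not depend on $\omega$. Differentiating (3) therefore gives
$$0=(f_y^\top f_z)\,\ell_y+\partial_y\ell_z+\Lambda\,(R_yf_z+\partial_yf_z).$$
The first two terms are local. By (1),
$$\partial_y\ell_z=-(f_y^\top f_z)\,\ell_y. \tag{4}$$

For $s\ge1$, let $Z_s$ be the set of vertices $z$ for which $\ell_z$ is nonzero on block $s$. Let $Z_0$ consist of all other vertices. For $z\in Z_s$, the vector $\ell_z$ vanishes outside block $s$.

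If $y\in Z_s$ with $s\ge1$ and $z\notin Z_s$, then block $s$ of (4) gives $f_y^\top f_z=0$. So the subspaces
$$F_s=\operatorname{span}\{f_z:z\in Z_s\},\qquad s=0,\dots,m,$$
are pairwise orthogonal. Put $d_s=\dim F_s$.

**Step 4: the separating set.** Fix $t\in\{0,\dots,m\}$ and put $T=\bigcup_{s\ne t}A_s$. For $z\in Z_t$, we have $u_z=\Lambda f_z$ outside block $t$. Hence $\operatorname{rank}U_{T,Z_t}=d_t$ by (R1).

Adding any vertex $v\in Z_s$ with $s\ne t$ to $Z_t$ increases this rank. Otherwise $u_v=\Lambda f$ outside block $t$ for some $f\in F_t$. Then (1) and (3) give $f_v=f$ and $\ell_v=0$. But $F_s\cap F_t=0$, so $u_v=0$, a contradiction.

By Fact 2, some set $P_t$ of size $d_t$ meets every directed path from $Z_t$ to $T$. Let $Z'$ be the set of all vertices whose directed paths to $T$ all meet $P_t$. Then $Z_t\subseteq Z'$ and $\operatorname{rank}U_{T,Z'}\le d_t$. By the previous paragraph, $Z'=Z_t$. Thus $P_t\subseteq Z_t$, and every vertex outside $Z_t$ has a directed path to $T$ that avoids $P_t$. It follows that
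$$\text{a vertex of }Z_t\text{ that lies in }T\text{ or has a child outside }Z_t\text{ belongs to }P_t. \tag{5}$$

Put $P=\bigcup_tP_t$. By (5), both $A_s$ and the parents of $Z_s$ lie in $Z_s\cup P$. So distinct blocks intersect only in $P$, and after deleting $P$, the moral graph has no edge between different classes $Z_s$. This proves property 1.

**Step 5: the separating set spans the factors.** Put
$$S=\sum_z\omega_zf_zf_z^\top,\qquad N=\sum_z\omega_z\ell_zf_z^\top .$$
By (3), $\Lambda\Lambda^\top\equiv\Lambda S\Lambda^\top+N\Lambda^\top+\Lambda N^\top$. Applying (R2) to $N+\frac12\Lambda(S-\mathrm{Id})$ gives $N=\Lambda R$, where $R+R^\top=\mathrm{Id}-S$.

By orthogonality, $Nx$ is local for $x\in F_s$, and it is zero when $x$ is orthogonal to every $F_s$. So $R=0$ by (1). Therefore $N=0$ and $S=\mathrm{Id}$. In particular, $\mathbb R^k=\bigoplus_sF_s$ and $|P|=\sum_sd_s=k$. The vector $\xi=\sum_zf_z\varepsilon_z$ satisfies
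$$\mathrm{Cov}(\xi)=S=\mathrm{Id},\qquad \mathrm{Cov}(\mathbf A,\xi)=\Lambda S+N=\Lambda .$$

Fix $t$ and $T$ as in Step 4. By (5), $P_t$ meets every directed path from $Z_t$ to $T\cup P$. So $U_{T\cup P,Z_t}$ has rank $d_t$, and the rows of $U_{P,Z_t}$ are combinations of those of $U_{T,Z_t}$. Hence there is a matrix $B_t$ with $U_{P,z}=B_tf_z$ for all $z\in Z_t$.

Let $B$ agree with $B_t$ on $F_t$ for every $t$. The vector of variables in $P$ is $\sum_zU_{P,z}\varepsilon_z=B\xi$. Both spans have dimension $k$, so $\langle P\rangle=\langle\xi\rangle$. This proves property 2.

**Step 6: causal effects.** We have $P_s=\emptyset$ for all but at most $k$ values of $s$. For such $s$, no edge leaves $Z_s$, and every edge entering it starts in $P$. Substituting the equations of $Z_s$ expresses $A_s$ linearly through $P$ and the noises of $Z_s$. These noises are independent of $P$, and these equations are unchanged by an intervention on $P$. This proves property 3. ∎

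### A.3 Proof of Theorem 3(b)

We move $\theta$ to a generic point while keeping a star loading. At $\theta$ we have
$$\operatorname{rank}(\Sigma_{\mathbf A,\mathbf A})_{I_t,J_t}\le k,\qquad t=1,\dots,m. \tag{6}$$
By (F), these bounds hold for all parameters of $\mathcal G$. This is the only use of (F) in the proof.

**Lemma 3 (Rank-One Changes).** Let $\Lambda$ be a star and $\gamma\ne0$. Suppose that $\Sigma'\equiv\Lambda\Lambda^\top+\gamma ww^\top$ satisfies the bounds (6). Then $w=\Lambda g+\ell$ with $\ell$ local. If $\Phi=\mathrm{Id}+\gamma gg^\top$ is positive definite, then $\Sigma'\equiv\Lambda'\Lambda'^\top$, where
$$\Lambda'=(\Lambda+\gamma\,\ell g^\top\Phi^{-1})\,\Phi^{1/2}.$$

*Proof.* If neither alternative in Lemma 2(1) held for some $t$, then $[\Lambda_{I_t},\gamma w_{I_t}]\,[\Lambda_{J_t},w_{J_t}]^\top$ would have rank $k+1$. This proves the first claim. The second follows by expanding and using $\ell\ell^\top\equiv0$. ∎

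**Lemma 4 (Stability).** Suppose that (6) holds for all parameters, and that some parameter has a star loading $\Lambda$. Then a star loading still exists after any sufficiently small change $\delta$ of one coordinate.

*Proof.* Let the coordinate be $\omega_v$ or $a_{vp}$, and put $u=u_v$. The new covariance of $\mathbf A$ is
$$\Sigma_\delta=\Sigma_{\mathbf A,\mathbf A}+uh^\top+hu^\top,$$
where $h\to0$ as $\delta\to0$. For $\omega_v$, we have $h=\delta u/2$. For $a_{vp}$, the vector $\mathbf A$ changes by $\delta u\,p$, so $h=\delta\Sigma_{\mathbf A,p}+\frac12\delta^2\Sigma_{p,p}u$.

Increasing $\omega_v$ by $1$ and applying Lemma 3 shows that $u=\Lambda f+\ell$, with $\ell$ supported on some block $s$. Stars form an open set, so it suffices to find loadings of $\Sigma_\delta$ that tend to $\Lambda$.

*Case $f\ne0$.* Put $\Lambda^*=\Lambda+hf^\top$ and $w=h-\ell/\|f\|^2$. Expanding gives
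$$\Sigma_\delta\equiv\Lambda^*\Lambda^{*\top}-\|f\|^2ww^\top .$$
For small $\delta$, the matrix $\Lambda^*$ is a star, so Lemma 3 gives $w=\Lambda^*g+\ell'$ with $\ell'$ local. Outside two blocks, $\Lambda^*g=h$. By (R1), $g\to0$, and so $\ell'$ stays bounded. The loading given by Lemma 3 therefore tends to $\Lambda$.

*Case $f=0$.* We may assume $\ell\ne0$. We claim that $h=\Lambda g$ outside block $s$, for some $g$.

Suppose $s\ge1$, and take any $t\in I_s$. Then $\ell_{I_t}\notin\operatorname{col}\Lambda_{I_t}$ by the star property, so (6) forces $h_{J_t}\in\operatorname{col}\Lambda_{J_t}$. Block $0$ makes the coefficient vector the same for all these $t$, which proves the claim.

Suppose $s=0$. Then $\ell_{J_t}\in\operatorname{col}\Lambda_{J_t}$ requires $\ell_0=\Lambda_0x$ and $\Lambda_tx=0$, where $x\ne0$ does not depend on $t$. By the star property, this fails for at least three values of $t$. For these values, (6) forces $h_{I_t}\in\operatorname{col}\Lambda_{I_t}$. Two of them prove the claim, as in Lemma 2(1).

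In both subcases $g\to0$, and $\Lambda+\ell g^\top$ is a loading of $\Sigma_\delta$. ∎

Apply Lemma 4 to the coordinates in turn, choosing each new value transcendental over the previous ones. We reach a parameter that satisfies (G) and has a star loading. By Lemma 1(i) and part (a), there is a set $P$ with properties 1 and 3. These were derived from graphical facts about $P$ and the sets $Z_s$, so they also hold at $\theta$.

At $\theta$, the matrix $\Sigma_{\mathbf A,P}\Sigma_{P,P}^{-1/2}$ is a loading by Fact 1. By Lemma 2(2), it differs from $\Lambda$ by an orthogonal matrix. This proves property 2. ∎

### A.4 Proof of Corollary 2

Put $r=n-k$. If $n>n_0$, then
$$\binom r2=\binom{r-1}2+r-1\ge k+r=n,$$
so Lemma 1(ii) and Theorem 3(a) apply.

The $k$-factor model has codimension $\max\{\binom r2-k,0\}$ (Drton et al., 2007, Theorem 2). For $n<n_0$, the map $(\Lambda,D)\mapsto\Lambda\Lambda^\top+D$ is therefore a submersion almost everywhere. So for almost every $(\Lambda,D)$, the $\binom{n+1}2$ covariances are algebraically independent.

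A complete DAG on the $n$ variables generates this covariance. Its $\binom{n+1}2$ parameters must then also be algebraically independent. Since $n\ge k+2$, two adjacent vertices lie outside any set of size $k$. ∎

### A.5 Proof of Theorem 4

Rigidity and the star property are preserved by invertible block-diagonal matrices acting on the left, and by invertible matrices acting on the right.

By induction on $i$, we construct an isometry $\iota$ on $\langle K_i\rangle$ with the following property: for each $K\in\mathcal K_i$, there is a vertex set $K^*$ of $\mathcal G$ with $\iota\langle K\rangle=\langle K^*\rangle$. For $i=0$, take the identity on $\langle\mathbf X\rangle$.

For the inductive step, let $\eta$ be an orthonormal basis of $\langle V_i\rangle$. By Fact 1, $\Lambda=\mathrm{Cov}(\mathbf A,\eta)$ is a loading in the fitted model. It is rigid or a star, according to the type of certificate.

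The variables in the blocks $A_s^*$ form the vector $B\,\iota(\mathbf A)$, for an invertible block-diagonal matrix $B$. So $B\Lambda$ is a loading for these blocks in the true model. Theorem 3 gives a set $P$ and an orthonormal basis $\xi$ of $\langle P\rangle$ with $\mathrm{Cov}(\iota(\mathbf A),\xi)=\Lambda$.

The lists $(\mathbf A,\eta)$ and $(\iota(\mathbf A),\xi)$ thus have the same Gram matrix. Since $\mathbf A$ spans $\langle K_{i-1}\rangle$, the assignment $\eta\mapsto\xi$ extends $\iota$ to a well-defined isometry on $\langle K_i\rangle$. It satisfies $V_i^*=P$.

An injective linear map preserves sums and intersections of subspaces, and the vertices of each model are linearly independent. Hence $K\mapsto K^*$ extends to $\mathcal K_i$ and preserves unions, intersections and cardinalities. This completes the induction.

By inclusion–exclusion, corresponding cells in the Venn diagrams of the generators and of their images have equal sizes. Bijections between these cells define $\varphi$, with $\varphi(K)=K^*$. Finally,
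$$\operatorname{rank}\Sigma^{\mathcal H}_{A\cup C,\,B\cup C}=\operatorname{rank}\Sigma^{\mathcal G}_{\varphi(A\cup C),\,\varphi(B\cup C)},$$
so Fact 1 gives both claims about separation. ∎

### A.6 Proof of Theorem 5

Fix $i$, and let $D_1,\dots,D_{k_i+2}$ be the branches in Condition 1. Take the blocks
$$A_s=C_i\cup(D_s\cap K_{i-1}),\qquad A_0=K_{i-1}\setminus\bigcup_sD_s .$$
No branch contains a parent of $V_i$. So each branch is still a component after moralizing and deleting $V_i$. Hence $V_i$ separates every two blocks.

Each $V_j$ with $j<i$ lies in a single block. To see this, let $y$ be a common child of its members. If $y\in V_i$, then no member of $V_j$ lies in a branch, so $V_j\subseteq A_0$. Otherwise $V_j\setminus V_i$ lies in the component of $y$, and $V_j\cap V_i\subseteq C_i$. Each block is therefore a union of earlier covers and observed singletons, so it belongs to $\mathcal K_{i-1}$.

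The treks in Condition 1(2), together with the one-vertex treks on $C_i$, give $|V_i|$ disjoint treks between $A_0$ and $V_i$. After block $0$ and two other blocks are deleted, $k_i$ common children remain. Matching them to $\mathbf L_i$ and adding the one-vertex treks on $C_i$ again gives $|V_i|$ disjoint treks. By Fact 3, $\Sigma^{\mathcal H}_{\mathbf A,V_i}$ is a star for almost all parameters. ∎

### A.7 Proof of Theorem 1

Write the regression of $x$ on $b$ as $x=\Pi b+e$, with $\Psi=\mathrm{Cov}(e)$. A prime denotes the first $k$ rows or coordinates. Let $\mathcal M$ be the set of positive definite covariances in which the $b_j$ are uncorrelated, $\Pi'$ has rank $k$, and the last row of $\Pi$ is $\beta^\top\Pi'$ for some $\beta$. In the coordinates $(\mathrm{Var}\,b,\Pi',\beta,\Psi)$, this is an open subset of a Euclidean space.

Let $\mathcal G$ have the edges $b_j\to x_l$ for $l\le k$, $x_l\to x_{l'}$ for $l<l'$, and $L\to x_l$ for all $l$. Given a point of $\mathcal M$, put
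$$e^*=e_{k+1}-\beta^\top e',\qquad \tau=\mathrm{Var}(e^*),\qquad c=\mathrm{Cov}(e',e^*).$$
For small $\delta>0$, the matrix $E=\mathrm{Cov}(e')-cc^\top/(\tau-\delta)$ is positive definite. Set
$$x'=\Pi'b+\frac{c}{\tau-\delta}L+\tilde e,\qquad x_{k+1}=\beta^\top x'+L+\varepsilon,$$
with $\mathrm{Var}(L)=\tau-\delta$, $\mathrm{Cov}(\tilde e)=E$ and $\mathrm{Var}(\varepsilon)=\delta$.

The Cholesky decomposition of $E$ turns this into a model on $\mathcal G$ with the given covariance. The construction is locally smooth. So over every point of $\mathcal M$ there is a parameter at which the parametrization of $\mathcal G$ is a submersion onto $\mathcal M$. By Fubini's theorem, almost every point of $\mathcal M$ has a preimage satisfying (G).

Almost every parameter of $\mathcal H$ also gives a point of $\mathcal M$. With unit latent noise variances, $\Pi=\Theta\Gamma$ and $\Psi=\Theta\Theta^\top+D$, where $\Theta$ and $\Gamma$ are the coefficient matrices and $D$ is diagonal. Choose such a point at which the left kernel vector $y$ of $\Pi$ has no zero entry.

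At nearby points of $\mathcal M$, define the diagonal matrix $D$ by $Dy=\Psi y$. By continuity, $D$ is positive, and $\Psi-D$ is positive semidefinite of rank $k$, with kernel spanned by $y$. Thus $\Psi-D=\Theta\Theta^\top$ with $\operatorname{col}\Theta=\operatorname{col}\Pi$, so these points also come from $\mathcal H$.

The rational map from the parameters of $\mathcal H$ to $\mathcal M$ therefore has an image with nonempty interior. It is a submersion almost everywhere, so preimages of null sets are null. ∎

### A.8 Proof of Theorem 2

Suppose $\Sigma_{\mathbf X,\mathbf X}=D+\Gamma$, with $D$ diagonal and $\operatorname{rank}\Gamma\le k$. Then the stated formula is an upper bound.

For disjoint $A',B',C$ with $|A'|=|B'|$, the coefficient of $\prod_{c\in C}D_{cc}$ in $\det\Sigma_{A'\cup C,B'\cup C}$ is $\pm\det\Gamma_{A',B'}$. So the bound is attained generically if $D$ varies freely in an open set and $\det\Gamma_{A',B'}$ is not identically zero whenever $|A'|\le k$. This holds for the first graph, where $\Gamma=\Lambda\Lambda^\top$ with $\Lambda$ arbitrary.

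For the second graph, take latent vertices $L,N_3,\dots,N_n$ and the edges
$$X_1\to X_2\to L,\qquad L\to X_l,\qquad X_2\leftarrow N_l\to X_l\qquad(l\ge3).$$
Add $k-2$ latent sources, each a parent of every $X_l$. Their total effects on $\mathbf X$, scaled by their standard deviations, form an arbitrary $n\times(k-2)$ matrix $W$. By rescaling latent variables, assume that $X_2\to L$ and $N_l\to X_l$ have coefficient $1$.

Let $u$ be the total effect of $X_2$ on $\mathbf X$. Then $u_1=0$, $u_2=1$, and the other entries are free. Put $N_1=X_1$. For $l\ne2$, let $c_l$ be the coefficient of $N_l\to X_2$, and let $\nu_l$ be the noise variance of $N_l$.

The noises of $N_l$, $X_2$, $L$ and $X_l$ (for $l\ge3$) act on $\mathbf X$ through the vectors $e_l+c_lu$, $u$, $u-e_2$ and $e_l$, respectively. Summing their contributions gives
$$\Sigma_{\mathbf X,\mathbf X}=D+WW^\top+uv^\top+vu^\top .$$
Here $D_{11}=\nu_1$, $D_{22}=\omega_L$, $D_{ll}=\nu_l+\omega_{X_l}$ for $l\ge3$, and
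$$v=\sum_{l\ne2}c_l\nu_le_l-\omega_Le_2+\frac12\Big(\sum_{l\ne2}c_l^2\nu_l+\omega_{X_2}+\omega_L\Big)u .$$
The vectors $e_l$ with $l\ne2$, together with $u$, form a basis. So $(D,W,u_3,\dots,u_n,v)$ ranges over a set with nonempty interior, and we may treat these quantities as free variables.

It remains to check the minors of $\Gamma=[W,u,v]\,[W,v,u]^\top$. Let $A',B'$ be disjoint and of equal size at most $k$. By symmetry, assume $1\notin B'$. Since $k\ge2$, the rows of $[W,u,v]$ in $A'$ can be chosen independent. The rows of $[W,v,u]$ in $B'$ are free, apart from the scaling of row $2$. A general choice of them makes $\Gamma_{A',B'}$ nonsingular. ∎
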